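# A SHORT PROOF OF THE MISE EXPANSION FOR NONLINEAR WAVELET DENSITY ESTIMATION WITH TRUNCATED AND GEOMETRICALLY MIXING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Cai–Liang expansion for the integrated squared error of the thresholded wavelet density estimator under left truncation. As in the original theorem, the data are stationary and geometrically $\alpha$-mixing with bounded pair densities, and the threshold constant is large. The density may be smooth or, if enough resolution levels are used, piecewise smooth. All higher-moment and tail estimates come from one elementary cumulant bound. The same bound gives asymptotic normality at smooth points when the primary resolution is at least of optimal order. We make explicit two hypotheses that the original proof uses tacitly: a lower-tail condition on the truncation distribution, and that jumps at the ends of the estimation interval count as discontinuities. Examples show that the expansion can fail without them.

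*Keywords*: Wavelet thresholding; left truncation; $\alpha$-mixing; mean integrated squared error; cumulants.

AMS Subject Classification: 62G07, 62G20

## 1. Introduction

Hall and Patil [9] showed that the mean integrated squared error (MISE) of a thresholded wavelet density estimator splits into a variance term and a squared bias term, and that finitely many jumps in the density change neither. Li [14] obtained a formula of this kind for censored data, and Truong and Patil [20] obtained one for regression with mixing data.

For left-truncated data, the product-limit estimator of Lynden-Bell [15] replaces the empirical distribution. It was studied under independence by Woodroofe [21] and Stute and Wang [18], and under mixing by Sun and Zhou [19]. Cai and Liang [2] established the Hall–Patil formula for truncated mixing data, and theirs is the only proof we know. Related work on dependent, biased or truncated samples [7, 3, 8] concerns rates of convergence rather than the exact expansion.

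The proof in [2] imports almost sure rates from [19] and an exponential inequality for mixing sequences. It then uses a case analysis of fourth moments, an induction for higher moments, and a nested splitting of the thresholding error. Discontinuities need a further argument, and asymptotic normality needs a blocking construction.

We replace these steps by three observations.

1. A crude cumulant bound, valid up to order about $\log n$, gives the concentration of the squared error, the tail estimate for thresholding, and the normal limit.
2. Each empirical coefficient is exactly a weighted average, so the product-limit estimator enters through a single number, the largest error in the weights.
3. On one event of high probability, the effect of thresholding is bounded deterministically, with or without jumps.

Only textbook facts are used without proof.

Several ingredients are borrowed. Cumulants were applied to wavelet coefficients by Brillinger [1] and by Neumann and von Sachs [16]. Lemma A.1 is a rough version of known estimates: it splits at a gap as in Doukhan and Louhichi [6], counts clusters as in Janson [11], and passes from cumulants to tails as in [17, 5]. Arguing deterministically when the noise lies below the threshold is an idea of Donoho et al. [4]. The exact weights, and the device of adding one to the size of the risk set, appear in [18]. The bias and covariance calculations follow [9, 2]. Our contribution is the shorter route through these ingredients.

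The model is as follows. The lifetime $X\ge0$ and the truncation variable $T\ge 0$ are independent, with continuous distribution functions $F$ and $G$. We suppose that $F$ has a density $f$ and that $\gamma=P(T\le X)>0$. The observations $Z_i=(X_i,T_i)$ form a stationary sequence, each having the law of $(X,T)$ given $T\le X$. Their mixing coefficients are
$$
\alpha(j)=\sup_{k\ge1}\,\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_i,\,i\le k),\ B\in\sigma(Z_i,\,i\ge k+j)\}.
$$

Section 2 defines the estimator. The theorems are stated in Sec. 3 and proved in Sec. 4. The Appendix proves the cumulant bound and its three consequences.

## 2. Notation and Wavelet-Based Estimator

The distribution functions of $X_i$ and $T_i$ are
$$
F^*(x)=\gamma^{-1}\int_0^xG\,dF,\qquad G^*(x)=\gamma^{-1}\int_0^x(1-F)\,dG .
$$
Let $F_n^*$ and $G_n^*$ be their empirical versions. We use the same letter for a distribution function and its measure. Put
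$$
C(x)=G^*(x)-F^*(x)=\gamma^{-1}G(x)(1-F(x)),\qquad C_n(x)=G_n^*(x)-F_n^*(x-).
$$
Thus $nC_n(x)$ counts the indices $i$ with $T_i\le x\le X_i$, and $nC_n(X_i)\ge1$. The product-limit estimator is given by
$$
1-F_n(x)=\prod_{X_i\le x}\Big(1-\frac1{nC_n(X_i)}\Big).\tag{2.1}
$$

Let $\phi$ and $\psi$ be bounded father and mother wavelets supported in $[-v,v]$. For an integer $r\ge1$, assume that $\int y^j\psi(y)\,dy=0$ for $0\le j<r$, and put $\kappa=(r!)^{-1}\int y^r\psi(y)\,dy$. For $p>0$ and $p_k=2^kp$, the functions
$$
\phi_l(x)=p^{1/2}\phi(px-l),\qquad \psi_{kl}(x)=p_k^{1/2}\psi(p_kx-l),\qquad k\ge0,\ l\in\mathbb Z,
$$
form an orthonormal basis of $L^2(\mathbb R)$.

Write $a_H=\inf\{x:H(x)>0\}$ for a distribution function $H$. Fix $a<b$ with $F(b)<1$. The target is $f_1=fI_{[a,b]}$. For a basis function $g$, set
$$
b_g=\int gf_1,\qquad \hat b_g=\int_{[a,b]}g\,dF_n .
$$
The subscripts $l$ and $kl$ stand for $g=\phi_l$ and $g=\psi_{kl}$. The estimator is
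$$
\hat f_1=\sum_l\hat b_l\phi_l+\sum_{k=0}^{q-1}\sum_l\hat b_{kl}I(|\hat b_{kl}|>\delta)\psi_{kl}.\tag{2.2}
$$

Each $g$ has a scale $N_g$, equal to $p$ or $p_k$, and vanishes outside $I_g=[(l-v)/N_g,(l+v)/N_g]$. Let $\mathcal G$ be the set of those $g$ in (2.2) for which $I_g$ meets $[a,b]$. The other terms of (2.2) are zero.

For $x\in[a,b]$ define the weights
$$
w_n(x)=\frac{1-F_n(x-)}{C_n(x)},\qquad w(x)=\frac{1-F(x)}{C(x)}=\frac{\gamma}{G(x)},
$$
and let both vanish elsewhere. Under (A2) below, the $X_i$ are almost surely distinct. Reading off the jumps of (2.1) then gives the first of the formulas
$$
\hat b_g=\frac1n\sum_{i=1}^nw_n(X_i)g(X_i),\qquad \tilde b_g:=\frac1n\sum_{i=1}^nw(X_i)g(X_i).\tag{2.3}
$$
Since $w\,dF^*=f_1\,dx$, we have $E\tilde b_g=b_g$. Finally, put
$$
\xi_g=\sqrt n\,(\tilde b_g-b_g),\qquad \Delta=\max_{i\le n}|w_n(X_i)-w(X_i)| .
$$

## 3. Main Results

Throughout, $n$ is sufficiently large, and $K,c$ are positive constants that may vary between occurrences. The notation $\tilde O(x_n)$ means $O(x_n(\log n)^K)$ with nonrandom constants. We use the following assumptions.

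**(A1)** $\alpha(j)=O(\rho^j)$ for some $0<\rho<1$.

**(A2)** The pairs $(X_1,X_{1+j})$, $j\ge1$, have densities bounded by a common constant.

**(A3)** As $n\to\infty$, we have $p,q\to\infty$, $p^{2r+1}\delta^2\to\infty$, and $p_q\delta^2=O(n^{-\mu})$ for some $\mu>0$. Also $\delta\ge C_0(n^{-1}\log n)^{1/2}$ for a sufficiently large constant $C_0$.

**(A4)** $G(a)>0$, and $\int G^{-\theta}dF<\infty$ for some $\theta\in(2r/(2r+1),\,1]$.

**Remark 3.1.** Conditions (A1)–(A3) are those of [2], where $C_0$ is chosen large in Lemma A.7. Condition (A4) is not listed there, but it is used with $\theta=1$: formula (A.9) of [2] needs $1/G$ to be bounded on $[a,b]$, and formula (A.6) needs $\int_0^bC^{-2}dF^*<\infty$.

If $a_G<a_F$, then (A4) is no restriction. In that case $a$ may be replaced by $\max(a,a_F)$ without changing $f_1$ or $\hat f_1$, and both vanish if $b\le a_F$.

### 3.1. Mean integrated squared error

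Call $f_1$ *piecewise smooth* if it is $r$ times continuously differentiable outside a finite set, and $f_1,\dots,f_1^{(r)}$ have finite one-sided limits on that set. A point is *singular* if one of $f_1,\dots,f_1^{(r-1)}$ jumps there. Let $J$ be the number of singular points, which may include $a$ and $b$. Put
$$
M_n=\frac pn\,\gamma\int \frac{f_1}{G}+p^{-2r}\frac{\kappa^2}{1-2^{-2r}}\int\big(f_1^{(r)}\big)^2,\qquad \varepsilon_n=\frac pn+p^{-2r}.
$$

**Theorem 3.1.** *Assume (A1)–(A4). If $f_1\in C^r(\mathbb R)$, or more generally if $f_1$ is piecewise smooth with $J=0$, then*
$$
E\Big|\int(\hat f_1-f_1)^2-M_n\Big|=o(\varepsilon_n).\tag{3.1}
$$

**Theorem 3.2.** *Assume (A1)–(A4), and let $f_1$ be piecewise smooth. Then the left side of (3.1) is $o(\varepsilon_n)+O(J/p_q)$. In particular, (3.1) holds if $p_q^{2r+1}n^{-2r}\to\infty$.*

**Remark 3.2.** These are Theorems 3.1 and 3.2 of [2], with two hypotheses made explicit. One is (A4). The other is that smoothness in Theorem 3.1 refers to $f_1$, as formula (4.8) of [2] requires, and not only to $f$.

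The following examples, which are not needed for the proofs, show that neither can be omitted. In each, the observations are independent, $f$ is bounded and $C^r$, $p\asymp n^{1/(2r+1)}$ is a power of two, and $\delta=C_0(n^{-1}\log n)^{1/2}$. Thus $\varepsilon_n\asymp n^{-2r/(2r+1)}$.

(i) *The endpoints.* Take the Haar basis, so $r=1$. Let $f$ be a positive constant on $[a,b]=[1/3,2/3]$, and let $p_q\asymp n^{1/2}$. The level-$q$ coefficient whose dyadic cell contains $1/3$ has modulus $f(a)p_q^{-1/2}/3$ and is omitted from (2.2). Hence $\int(\hat f_1-f_1)^2\ge cn^{-1/2}$, and (3.1) fails.

(ii) *The exponent.* Let $G=F^\beta$ with $\beta=(2r+1)/(2r)$, and suppose $F(b)>F(a)>0$. Then $\int G^{-\theta}dF<\infty$ for every $\theta<2r/(2r+1)$, and $F^*=F^{\beta+1}$. Choose $x_n$ with $G(x_n)=1/n$. The event that some $X_i\le x_n$ while $T_j>x_n$ for all $j\ne i$ has probability
$$
nF^*(x_n)(1-G^*(x_n))^{n-1}\ge cn^{-2r/(2r+1)}.
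$$
On this event $nC_n(X_i)=1$, the degeneracy discussed in [13, 18]. Then $F_n$ has no mass on $[a,b]$, so $\hat f_1=0$, and (3.1) fails.

(iii) *The condition $G(a)>0$.* Take the Haar basis, $a=0$, $p_q\asymp n^{9/10}$, and $F(x)=x^3$, $G(x)=x^2$ for small $x\ge0$. Here $\int dF/G<\infty$. With probability bounded away from zero, the smallest $X_i$ is below $n^{-1/5}$, all the others exceed $2n^{-1/5}$, and $nG_n^*(n^{-1/5})\le Kn^{3/5}$. Then $F_n$ has an isolated atom of mass at least $cn^{-3/5}$. It produces a retained coefficient of modulus at least $cn^{-3/20}$ at level $q-1$, where the true coefficients are $O(n^{-9/20})$. Again (3.1) fails.

### 3.2. Asymptotic normality

Let $\Phi(y)=\sum_j\phi(j)\phi(y+j)$. A pointwise result depends on the version of $\phi$. As in property (P4) of [2], we take a version with
$$
\int\Phi=1,\qquad\int y^j\Phi(y)\,dy=0\quad(1\le j<r).\tag{3.2}
$$
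Any right-continuous $\phi$ qualifies. Its translates reproduce polynomials of degree less than $r$ almost everywhere, and hence at $0$.

**Theorem 3.3.** *Assume (A1)–(A4), (3.2) and $n=O(p^{2r+1})$. Let $f_1$ be piecewise smooth, and $r$ times continuously differentiable near $t$. With $t_n=\lfloor pt\rfloor/p$,*
$$
\sqrt{\frac np}\Big\{\hat f_1(t_n)-f_1(t_n)-\frac{f_1^{(r)}(t_n)}{r!\,p^r}\int y^r\Phi(y)\,dy\Big\}\ \xrightarrow{d}\ \mathcal N\Big(0,\ w(t)f_1(t)\int\Phi^2\Big).
$$

This covers $p=2^m\asymp n^{1/(2r+1)}$. Theorem 3.3 of [2] is printed with $p=O(n^{1/(2r+1)})$, but Lemma 4.7 there also uses the lower bound on $p$ assumed here.

## 4. Proof of Main Results

Condition (A3) gives $p_q=O(n^{1-\mu})$. Hence
$$
q=O(\log n),\qquad |\mathcal G|=O(n),\qquad n/N_g\ge cn^{\mu}\quad(g\in\mathcal G).\tag{4.1}
$$
Also, $\mathcal G$ has $O(N)$ members of scale $N$, and $\varepsilon_n\ge n^{-2r/(2r+1)}$ for every $p$.

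**Proof of Theorems 3.1 and 3.2.** Call $g=\psi_{kl}$ *singular* if $I_g$ contains a singular point, and *regular* otherwise. Each level has at most $(2v+1)J$ singular wavelets. Define
$$
V=\sum_l(\tilde b_l-b_l)^2,\qquad B=\sum_{k\ge0}\ \sum_{l:\ \psi_{kl}\text{ regular}}b_{kl}^2 .
$$
The next three lemmas bound the left side of (3.1) by $o(\varepsilon_n)+O(J/p_q)$. Both theorems follow, because $p_q^{2r+1}n^{-2r}\to\infty$ implies $1/p_q=o(\varepsilon_n)$.

**Lemma 4.1.** $E|V-n^{-1}p\int wf_1|=o(p/n)$.

*Proof.* We have $nV=\sum_l\xi_l^2$, a sum of $O(p)$ terms. By Lemma A.2(i) and convergence of Riemann sums,
$$
E(nV)=\int\phi^2(y)\sum_l(wf_1)\Big(\frac{y+l}p\Big)dy+o(p)=p\int wf_1+o(p).
$$
Since the $\xi_l$ are centered,
$$
\operatorname{Cov}(\xi_l^2,\xi_{l'}^2)=\operatorname{cum}(\xi_l,\xi_l,\xi_{l'},\xi_{l'})+2\operatorname{Cov}(\xi_l,\xi_{l'})^2 .
$$
By Lemma A.2(i) and (ii), this is uniformly bounded, and it is uniformly $o(1)$ for $|l-l'|>2v$. Hence $\operatorname{Var}(nV)=O(p)+o(p^2)=o(p^2)$. ∎

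**Lemma 4.2.** *The regular coefficients satisfy $\sup|b_{kl}|=o(\delta)$, and*
$$
B=p^{-2r}\Big\{\frac{\kappa^2}{1-2^{-2r}}\int\big(f_1^{(r)}\big)^2+o(1)\Big\}.
$$

*Proof.* If $g=\psi_{kl}$ is regular, then $f_1^{(r-1)}$ is Lipschitz on $I_g$. Taylor's formula and the vanishing moments give
$$
p_k^{r+1/2}b_{kl}=\int y^r\psi(y)\int_0^1\frac{(1-z)^{r-1}}{(r-1)!}f_1^{(r)}\Big(\frac{l+zy}{p_k}\Big)dz\,dy .
$$
The right side is bounded, so $|b_{kl}|\le Kp^{-r-1/2}=o(\delta)$ by (A3).

At level $k$, only $O(p_k)$ intervals $I_g$ meet $[a,b]$. Apart from boundedly many $l$ at each level, the right side equals $\kappa f_1^{(r)}(l/p_k)+o(1)$, by piecewise uniform continuity. So level $k$ contributes $p_k^{-2r}\{\kappa^2\int(f_1^{(r)})^2+o(1)\}$ to $B$. This is uniform in $k$, because $p_k\ge p\to\infty$. Summing over $k$ finishes the proof. ∎

**Lemma 4.3.** $E|\int(\hat f_1-f_1)^2-V-B|=o(\varepsilon_n)+O(J/p_q)$.

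*Proof.* With $\mathcal E_n$ as in Lemma A.3, let
$$
\Omega_n=\mathcal E_n\cap\{|\tilde b_g-b_g|\le\delta/4\text{ for all }g\in\mathcal G\}.
$$
Lemmas A.2(iii) and A.3 give $P(\Omega_n^c)=O(n^{-4})$. We always have $|\hat b_g|,|\tilde b_g|\le KN_g^{1/2}$, so $\int(\hat f_1-f_1)^2$, $V$ and $B$ are at most $Kn^2$. Thus $\Omega_n^c$ contributes only $O(n^{-2})$, and we work on $\Omega_n$.

Put $e_g=|\hat b_g-\tilde b_g|$ for $g\in\mathcal G$, and $e_g=0$ otherwise. Lemma A.3 and (4.1) give $F_n^*(I_g\cap[a,b])\le K/N_g$ for $g\in\mathcal G$. So (2.3) yields
$$
e_g\le K\Delta N_g^{-1/2},\qquad D:=\sum_ge_g^2\le Kq\Delta^2.\tag{4.2}
$$

Let $d_g$ be the coefficient of $g$ in $\hat f_1$, so that $\int(\hat f_1-f_1)^2=\sum_g(d_g-b_g)^2$. There are three kinds of terms.

* If $g=\phi_l$, then $d_g-b_g$ is within $e_g$ of $\tilde b_g-b_g$.
* If $g$ is regular, then $d_g-b_g$ is within $2e_g$ of $-b_g$, that is,
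$$
|d_g|\le2e_g.\tag{4.3}
$$
Indeed, $d_g\ne0$ forces $g\in\mathcal G$ and $|\hat b_g|>\delta$, whereas $|\tilde b_g|\le|b_g|+\delta/4\le\delta/2$ by Lemma 4.2.
* If $g=\psi_{kl}$ is singular, then $|d_g-b_g|\le2\delta+e_g$ for $k<q$, since thresholding moves a number by at most $\delta$. For $k\ge q$ we have $|d_g-b_g|=|b_g|\le Kp_k^{-1/2}$.

Apply the inequality $\big|\|x+y\|^2-\|x\|^2\big|\le\|y\|^2+2\|x\|\|y\|$ to the first two kinds, with $\|x\|^2=V+B$ and $\|y\|^2\le4D$. Adding the third kind gives
$$
\Big|\int(\hat f_1-f_1)^2-V-B\Big|\le6D+4\sqrt{D(V+B)}+KJ(q\delta^2+p_q^{-1}).
$$
By (A3) and (4.1), $q\delta^2=O(p_q^{-1})$. By (4.2) and Lemma A.4, $E(DI_{\Omega_n})=\tilde O(n^{-\theta})=o(\varepsilon_n)$. By Lemmas 4.1 and 4.2, $E(V+B)=O(\varepsilon_n)$. The Cauchy–Schwarz inequality now proves the lemma, and with it both theorems. ∎

**Proof of Theorem 3.3.** Let $\tilde f=\sum_l\tilde b_l\phi_l$. At most $2v+1$ wavelets per level are nonzero at $t_n$, and all of them are regular for large $n$. By (4.2) and (4.3),
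$$
|\hat f_1(t_n)-\tilde f(t_n)|\le Kq\Delta\quad\text{on }\Omega_n .
$$
This is $o_P((p/n)^{1/2})$ by Lemma A.4, since $p/n\ge cn^{-2r/(2r+1)}$. Next,
$$
\sqrt{n/p}\,\{\tilde f(t_n)-E\tilde f(t_n)\}=\sum_{|j|\le v}\phi(j)\,\xi_{pt_n-j}.
$$
The function $wf_1$ is continuous at $t$. By Lemma A.2 and orthonormality, the variance of this sum tends to $w(t)f_1(t)\sum_j\phi(j)^2=w(t)f_1(t)\int\Phi^2$, and every higher cumulant tends to zero. The method of moments gives the normal limit.

Finally, (3.2) and Taylor's formula give
$$
E\tilde f(t_n)=\int f_1(t_n+y/p)\Phi(y)\,dy=f_1(t_n)+\frac{f_1^{(r)}(t_n)}{r!\,p^r}\int y^r\Phi(y)\,dy+o(p^{-r}),
$$
and $p^{-r}=O((p/n)^{1/2})$. ∎

## Appendix

Set $L=2\lceil\log n\rceil$. For a bounded function $h$, write $Eh=Eh(Z_1)$ and $S(h)=\sum_{i=1}^n\{h(Z_i)-Eh\}$.

If $U$ and $U'$ are bounded functions of $(Z_i)_{i\le k}$ and $(Z_i)_{i\ge k+j}$ respectively, then
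$$
|\operatorname{Cov}(U,U')|\le4\alpha(j)\|U\|_\infty\|U'\|_\infty.\tag{A.1}
$$
This is Ibragimov's inequality [10]. It follows on writing $U=\int_0^{\|U\|_\infty}\{I(U>z)-I(U<-z)\}\,dz$, and likewise for $U'$.

Joint cumulants are defined by
$$
\operatorname{cum}(Y_1,\dots,Y_m)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}E\prod_{j\in A}Y_j,\tag{A.2}
$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. They are multilinear, and they vanish if the variables split into two independent nonempty groups. The cumulants $c_m$ of a single bounded variable $Y$ satisfy $Ee^{zY}=\exp(\sum_m c_mz^m/m!)$ as power series. See [12, Sec. 6.1] for these facts.

The absolute values of the coefficients in (A.2) sum to at most $m^m$, since there are at most $m^m$ ordered partitions.

**Lemma A.1.** *Assume (A1). The following hold for all $n\ge n_0$, where $n_0$ depends only on the constants in (A1).*

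*(i) Let $2\le m\le L$ and $s\ge1/n$. If $|h_j|\le1$ and $nEh_j^2\le s^2$ for $1\le j\le m$, then*
$$
|\operatorname{cum}(S(h_1),\dots,S(h_m))|\le L^{6m}s^2 .
$$

*(ii) Let $s\ge L^{19}$. If $|h|\le1$, $nEh^2\le s^2$ and $\operatorname{Var}S(h)\le s^2$, then*
$$
P\big(|S(h)|>e^4s\sqrt L\big)\le n^{-6}.
$$

*Proof.* (i) By multilinearity, the cumulant is the sum over $(i_1,\dots,i_m)\in\{1,\dots,n\}^m$ of $\operatorname{cum}(Y_1,\dots,Y_m)$, where $Y_j=h_j(Z_{i_j})-Eh_j$. We have $EY_j=0$, $|Y_j|\le2$ and $E|Y_jY_{j'}|\le s^2/n$. So (A.2) bounds each term by $(2m)^ms^2/n$.

Use this bound when the indices, arranged in increasing order, have no gap larger than $L^3$. There are at most $n(2mL^3)^{m-1}$ such tuples.

For any other tuple, replace the group of variables after one such gap by an independent copy of that group. The cumulant becomes zero. By (A.1), the factor belonging to a block $A$ in (A.2) changes by at most $4\cdot2^{|A|}\alpha(L^3)$. Hence the original term has modulus at most $4m(2m)^m\alpha(L^3)$. All these tuples together contribute at most
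$$
4L(2Ln)^L\alpha(L^3)\le e^{KL^2-cL^3}\le n^{-2}\le s^2 .
$$
The total is at most $\{(2m)^m(2mL^3)^{m-1}+1\}s^2\le(4L^5)^ms^2\le L^{6m}s^2$.

(ii) Let $c_m$ be the cumulants of $Y=\sqrt L\,S(h)/s$. Then $c_1=0$ and $c_2\le L$. For $3\le m\le L$, part (i) gives
$$
|c_m|\le L^{13m/2}s^{2-m}\le L^{38-25m/2}\le L .
$$
Now $EY^L/L!$ is the coefficient of $z^L$ in $\exp(\sum_{m=2}^Lc_mz^m/m!)$. It is therefore at most $\exp(L\sum_{m\ge2}1/m!)\le e^L$, and so $EY^L\le(eL)^L$. Since $L$ is even, Markov's inequality gives $P(|Y|>e^4L)\le e^{-3L}\le n^{-6}$. ∎

In the remaining lemmas we assume (A1)–(A4) and that $f_1$ is bounded.

**Lemma A.2.** *Uniformly over $g,g',g_1,\dots,g_m\in\mathcal G$ having a common scale:*

*(i) $\operatorname{Cov}(\xi_g,\xi_{g'})=\int gg'wf_1+o(1)$;*

*(ii) $\operatorname{cum}(\xi_{g_1},\dots,\xi_{g_m})=o(1)$ for each fixed $m\ge3$;*

*(iii) $P(|\tilde b_g-b_g|>\delta/4)\le n^{-6}$.*

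*Proof.* Let $N\ge p$ be the common scale. Then $\|wg\|_\infty\le KN^{1/2}$ and $\int|wg|\le KN^{-1/2}$.

For $i=j$, the covariance of $(wg)(X_i)$ and $(wg')(X_j)$ is $\int gg'wf_1+O(1/N)$. For $i\ne j$, (A2) and (A.1) bound its modulus by
$$
K\min\{N^{-1},\,N\alpha(|i-j|)\}\le KN^{-1/3}\alpha(|i-j|)^{1/3}.
$$
Summing over the lags proves (i).

Choose $K_1$ with $|wg|\le K_1N^{1/2}$, $E(wg)^2\le K_1^2$ and $\operatorname{Var}\xi_g\le K_1^2$ for all $g\in\mathcal G$. Apply Lemma A.1 with
$$
h=\frac{wg}{K_1N^{1/2}},\qquad s^2=\frac nN\ge cn^\mu,\qquad\text{so that}\quad \xi_g=\frac{K_1S(h)}s .
$$
Its first part bounds the cumulant in (ii) by $K_1^mL^{6m}s^{2-m}$, which tends to zero. Its second part gives $P(|\xi_g|>e^4K_1\sqrt L)\le n^{-6}$. Since $L\le4\log n$, this proves (iii) whenever $C_0\ge8e^4K_1$. ∎

**Lemma A.3.** *There is an event $\mathcal E_n$ of probability $1-O(n^{-4})$ on which, for every interval $I$ and for $(H_n,H)=(F_n^*,F^*)$ and $(G_n^*,G^*)$,*
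$$
n|H_n(I)-H(I)|\le L^{20}\sqrt{1+nH(I)} .
$$

*Proof.* Divide the line into $n$ consecutive cells of $H$-measure $1/n$. If $I$ is a union of consecutive cells, Lemma A.1(i) gives $\operatorname{Var}(nH_n(I))\le L^{12}(1+nH(I))$. Apply Lemma A.1(ii) with $s=L^{19}\sqrt{1+nH(I)}$ to each of these $O(n^2)$ intervals. With probability $1-O(n^{-4})$, they all satisfy the stated bound with $e^4L^{39/2}$ in place of $L^{20}$.

Any interval lies between two such unions, the smaller possibly empty, whose $H$-measures differ by at most $2/n$. The lemma follows by monotonicity. ∎

**Lemma A.4.** $E(\Delta^2I_{\mathcal E_n})=\tilde O(n^{-\theta})$.

*Proof.* On $[a,b]$ we have $C\ge G(a)(1-F(b))/\gamma>0$, and on $\mathcal E_n$ we have $\sup|C_n-C|=\tilde O(n^{-1/2})$. Hence, on $\mathcal E_n$,
$$
\Delta\le K\sup_{a\le x\le b}|F_n(x-)-F(x)|+\tilde O(n^{-1/2}).\tag{A.3}
$$
Define
$$
\Lambda=-\log(1-F),\qquad u(x)=\frac{I(x\le b)}{1+nC(x)},\qquad\Lambda_n(x)=\sum_{X_i<x}u(X_i).
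$$
We compare $1-F_n(x-)$ with $e^{-\Lambda_n(x)}$, and then $\Lambda_n$ with $\Lambda$.

Fix $X_i\le b$, and put $R=nC_n(X_i)\ge1$, $Q=1+nC(X_i)$ and $\lambda=L^{21}$. Since $F^*\le G^*\le G/\gamma\le KC$ on $[0,b]$, we have $|R-Q|\le\lambda\sqrt Q$ on $\mathcal E_n$. This gives $Q\le R+(\lambda^2+Q)/2$, and so $Q\le3\lambda^2R$. Therefore
$$
\Big|1-\frac1R-e^{-1/Q}\Big|\le\frac{|R-Q|}{RQ}+\frac1{Q^2}\le4\lambda^3u(X_i)^{3/2}.
$$
Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. So (2.1) gives, on $\mathcal E_n$ and for $x\le b$,
$$
|F_n(x-)-F(x)|\le4\lambda^3\sum_{i=1}^nu(X_i)^{3/2}+|\Lambda_n(x)-\Lambda(x)|.\tag{A.4}
$$

On $[0,b]$ we have $dF^*=C\,d\Lambda$, and hence $nu\,dF^*=(1-u)\,d\Lambda$. By (A4),
$$
\eta:=\int_0^bu\,d\Lambda\le\int_0^b(nC)^{-\theta}d\Lambda=O(n^{-\theta}).
$$
Using the Cauchy–Schwarz inequality for the last bound, we obtain
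$$
0\le\Lambda(x)-E\Lambda_n(x)\le\eta\quad(x\le b),\qquad nEu^2\le\eta,\qquad nEu^{3/2}\le\sqrt{\eta\Lambda(b)} .\tag{A.5}
$$

For $a\le x\le b$,
$$
\Lambda_n(x)-E\Lambda_n(x)=S(uI_{[0,a)})+\int_{[a,x)}\frac{d(F_n^*-F^*)}{C+1/n}.
$$
The integrand is bounded and has bounded variation on $[a,b]$, uniformly in $n$, because $C=G^*-F^*$ is bounded away from zero there. By integration by parts, the integral is $\tilde O(n^{-1/2})$ on $\mathcal E_n$, uniformly in $x$. Together with (A.3)–(A.5), this gives
$$
\Delta I_{\mathcal E_n}\le\tilde O(1)\big\{n^{-\theta/2}+|S(u^{3/2})|+|S(uI_{[0,a)})|\big\}.
$$
Both functions inside $S$ lie between $0$ and $u\le1$. By (A.5) and Lemma A.1(i) with $m=2$ and $s^2=Kn^{-\theta}$, both sums have variance $\tilde O(n^{-\theta})$. Squaring and taking expectations completes the proof. ∎
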